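# Existence of a Critical Batch Size and a Cubic Speedup Law for Training GANs with Adam and the Two Time-Scale Update Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial networks are commonly trained by running Adam for both players with different constant learning rates, a two time-scale update rule (TTUR). Sato and Iiduka argued, from an upper bound at fixed learning rates, that a critical batch size minimizes the stochastic first-order oracle (SFO) complexity of this method. This paper proves that such a minimum exists and that it survives optimal tuning. We consider smooth zero-sum games that are strongly concave in the discriminator, and unmodified Adam with a negligible stabilizer and momentum bounded away from one. With the best hyperparameters, the worst-case number of steps needed to reach gradient norm $\epsilon$ at batch size $b$ is $\epsilon^{-2+o(1)}(1+b^\star/b)^3$, where $b^\star=\sigma^2/\epsilon^2$ and $\sigma^2$ bounds the gradient variance. The number of steps therefore falls with the cube of the batch size. The SFO complexity drops from $\epsilon^{-8+o(1)}$ at $b=1$ to $\epsilon^{-4+o(1)}$ at $b^\star$ and then rises. By contrast, stochastic gradient descent ascent attains $O(\epsilon^{-4})$ already at $b=1$. The lower bound needs only four variables and additive Gaussian noise.

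## 1 Introduction

### 1.1 Background

Training a generative adversarial network (GAN) (Goodfellow et al., 2014) is a game between a generator with parameter $\theta$ and a discriminator with parameter $w$. Under TTUR (Heusel et al., 2017), the players use separate learning rates $\alpha^G$ and $\alpha^D$. In practice these rates are often constant, and the optimizer is Adam (Kingma and Ba, 2015). The aim is a point at which the gradients of both players are small.

The complexity of this task is well understood when the players use plain stochastic gradients and the loss is strongly concave in $w$. Lin et al. (2020) obtained SFO complexity $O(\epsilon^{-4})$ with large batches. Yang et al. (2022a) obtained the same order with batch size one, under the weaker Polyak–Łojasiewicz condition, and Ha (2026) proved their bound tight in that class. For minimization, Adam also attains $O(\epsilon^{-4})$ with batch size one (Wang et al., 2023). This is the optimal dimension-free rate (Arjevani et al., 2023).

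Less is known about Adam in games. Yang et al. (2022b) showed that it can fail when $\alpha^D/\alpha^G$ is below a problem-dependent constant. They and Li et al. (2023) designed modified adaptive methods that avoid this failure. Guo et al. (2021) proved an $O(\epsilon^{-4})$ bound for a method with a nonadaptive discriminator and momentum tending to one. Their constants depend on assumed upper and lower bounds on the preconditioner. Feng et al. (2026) studied local convergence through a differential equation.

### 1.2 Motivation

In supervised learning with tuned learning rates, the number of steps $N(b)$ typically falls like $1/b$ and then levels off (McCandlish et al., 2018; Shallue et al., 2019). The SFO complexity $bN(b)$ is then flat at first and increasing later. Large batches save steps, but they do not save samples.

Sato and Iiduka (2023) proposed a stronger picture for GANs, in which $bN(b)$ decreases to a minimum at a *critical batch size* and then increases. They supported it with experiments and with an upper bound on a variational inequality residual. Their analysis holds the learning rates fixed and assumes bounded iterates and a monotone preconditioner.

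Two questions remain. First, a minimum of an upper bound need not be a minimum of the true cost. Second, a small batch may look expensive only because the learning rates are too large for it. For plain stochastic gradients, and for Adam in minimization, the results in Section 1.1 show that retuning makes batch size one optimal in order. We ask whether the same holds for TTUR based on Adam, and we find that it does not.

### 1.3 Contribution

Let $L$ be the smoothness constant, $\Delta$ a bound on the initial gap, and $\sigma^2$ a bound on the variance of one stochastic gradient. Define
$$
b^\star:=\frac{\sigma^2}{\epsilon^2},\qquad N_\star(b):=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{b^\star}{b}\Big)^3. \tag{1}
$$

#### 1.3.1 Convergence of TTUR based on unmodified Adam

At every batch size, suitable constant hyperparameters make the gradients of both players small within $N_\star(b)$ steps, up to logarithmic factors (Theorem 3.1). We do not assume bounded gradients, bounded iterates, or a monotone preconditioner.

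#### 1.3.2 Cubic relationship between batch size and number of steps

No admissible tuning improves on $N_\star(b)$ by more than a factor $\epsilon^{-o(1)}$ (Theorem 3.2). To our knowledge, these are the first bounds with matching exponents for Adam in stochastic nonconvex games. They show that TTUR based on Adam needs $\epsilon^{-8+o(1)}$ samples at batch size one, the square of what plain stochastic gradients need.

The obstruction differs from the known ones. The counterexample of Reddi et al. (2018) relies on rare large gradients and is removed by taking $\beta_2$ close to one. The example of Yang et al. (2022b) concerns ratios $\alpha^D/\alpha^G$ below a constant. Our examples have Gaussian noise, apply however close $\beta_2$ is to one, and force the ratio to grow like $b^\star/b$.

#### 1.3.3 Existence of a critical batch size under optimal tuning

Every minimizer of the tuned SFO complexity equals $b^\star$ up to a factor $\epsilon^{o(1)}$. Batches that are polynomially smaller or larger cost polynomially more (Theorem 3.3). The gap between $b=1$ and $b^\star$ appears even on a single game, with the hyperparameters tuned for that game.

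#### 1.3.4 Origin of the techniques

The upper bound uses a potential function of the kind used by Yang et al. (2022a). It also uses the predictable proxies and logarithmic sums of Ward et al. (2019) and Défossez et al. (2022).

The lower bound starts from the observation that Adam behaves like preconditioned stochastic gradient descent when noise dominates. Malladi et al. (2022) proved a weak approximation of this kind as $\beta_1,\beta_2\to1$. We need a pathwise version that is uniform in $\beta_2$ over long horizons, and we prove it in Lemma A.2. Long ramps of constant slope are a standard device in lower bounds (see, e.g., Ha, 2026). One of our games borrows from physics the idea of extracting work from noise at two temperatures (Reimann, 2002; Filliger and Reimann, 2007).

## 2 Mathematical Preliminaries

### 2.1 Assumptions

The generator has loss $f$ and the discriminator has loss $-f$. Table 1 lists the notation.

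**Table 1.** Notation.

| Notation | Description |
|---|---|
| $z=(\theta,w)$ | A point of $\mathbb R^\Theta\times\mathbb R^W$, with the Euclidean norm |
| $g(z)$ | The gradients of the two losses, $(\nabla_\theta f(z),-\nabla_wf(z))$ |
| $\Phi(\theta)$ | $\max_w f(\theta,w)$ |
| $\Psi(z)$ | The total gap, $(\Phi(\theta)-\inf\Phi)+(\Phi(\theta)-f(z))$ |
| $\mathsf G(z)$ | A stochastic estimate of $g(z)$, costing one oracle call |

Fix $L\ge\mu>0$ and $\Delta,\sigma>0$. A *game* consists of a function $f$, an initial point $z_1$, and an oracle $\mathsf G$ with the following properties.

**Assumption 2.1.**

- (S1) $\nabla f$ is $L$-Lipschitz, and $f(\theta,\cdot)$ is $\mu$-strongly concave for every $\theta$.
- (S2) $\Psi(z_1)\le\Delta$.
- (S3) Each oracle call uses a fresh independent sample. For all $z$, $\mathbb E\,\mathsf G(z)=g(z)$ and $\mathbb E\|\mathsf G(z)-g(z)\|^2\le\sigma^2$.

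### 2.2 TTUR based on Adam

**Algorithm 1.** The inputs are a batch size $b$, a stabilizer $\delta\ge0$, and hyperparameters $(\alpha^G,\beta_1^G,\beta_2^G)$ and $(\alpha^D,\beta_1^D,\beta_2^D)$. Set $\bar m_0=\bar v_0=0$. For $n=1,2,\dots$, do the following.

1. Let $G_n$ be the average of $b$ calls to $\mathsf G(z_n)$.
2. In each coordinate, with the hyperparameters of the player who owns it, set
$$
\bar m_n=\beta_1\bar m_{n-1}+(1-\beta_1)G_n,\qquad \bar v_n=\beta_2\bar v_{n-1}+(1-\beta_2)G_n^2 .
$$
3. In each coordinate, with the convention $0/0=0$, set
$$
m_n=\frac{\bar m_n}{1-\beta_1^n},\qquad r_n=\sqrt{\frac{\bar v_n}{1-\beta_2^n}},\qquad u_n=\frac{m_n}{r_n+\delta},\qquad z_{n+1}=z_n-\alpha u_n .
$$

Fix $\bar\beta\in(0,1)$, arbitrarily close to one. We call the hyperparameters *admissible* if they satisfy the following condition.

**Assumption 2.2.** For each player, $\alpha>0$, $1-\bar\beta\le\beta_2<1$, and $0\le\beta_1\le\bar\beta\sqrt{\beta_2}$.

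With $\bar\beta=0.95$, this covers $(\beta_1,\beta_2)=(0,0.9)$, $(0.5,0.999)$, and $(0.9,0.999)$. The case $\beta_1=0$ is RMSProp with bias correction. We regard $\delta$ as a small numerical safeguard and do not tune it, since a large $\delta$ turns Adam into gradient descent with momentum.

Algorithm 1 is an *$\epsilon$-approximation in $N$ steps* if
$$
\frac1N\sum_{n=1}^N\mathbb E\|\nabla f(z_n)\|\le\epsilon. \tag{2}
$$
Fix $d\ge4$. Let $N(b)$ be the least $N$ for which some admissible hyperparameters achieve (2) on all games with $\Theta+W\le d$. The hyperparameters may depend on $b$, $\epsilon$, $\delta$, and all the fixed constants.

Below, $c$ and $C$ denote positive constants that depend only on $L,\mu,\Delta,\sigma,\bar\beta,d$, and the exponent $\nu$ of Theorem 3.2. The same applies to the constants in $\asymp$ and $O(\cdot)$ and to the phrase "small $\epsilon$". None of these depend on $b$, $\delta$, or the hyperparameters.

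## 3 Main Results

### 3.1 Convergence analysis of Algorithm 1

The first theorem is proved in Appendix A.2.

**Theorem 3.1.** *There is a constant $c_0>0$ such that the following holds for all small $\epsilon$, all $b\ge1$, and all $\delta\in(0,\epsilon]$. Let $s=1+\sqrt{b^\star/b}$ and $\tau=c_0/\log(1/\delta)$, and let $T$ be the least power of two with $T\ge\tau^{-4}s^8$. Set*
$$
\alpha^G=\frac{\tau^3\epsilon}{Ls^5},\qquad \alpha^D=\frac{\tau^2\epsilon}{Ls^3},\qquad \beta_2^G=\beta_2^D=1-\frac1T,
$$
*and take any admissible $\beta_1^G$ and $\beta_1^D$. Then there is an integer*
$$
N\le CN_\star(b)\log^5(1/\delta)
$$
*such that (2) holds on every game with $\Theta+W\le d$.*

### 3.2 Relationship between batch size and number of steps

The next theorem shows that the exponent three in (1) is exact. It is proved in Appendices A.3 and A.4. A *direct sum* of games adds their losses on disjoint sets of variables and uses independent oracles.

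**Theorem 3.2.** *There is an absolute constant $\kappa_0$ with the following property. Suppose that $L/\mu\ge\kappa_0$, and let $\nu\in(0,1)$. Then the following hold for all small $\epsilon$, all $b\ge1$, and all $0\le\delta\le\epsilon/(1+\sqrt{b^\star/b})$.*

*(i) $N(b)\ge\epsilon^\nu N_\star(b)$.*

*(ii) Suppose that $b\le\epsilon^\nu b^\star$. There is a single game on which every admissible choice of hyperparameters needs $N\ge\epsilon^\nu N_\star(b)$ to achieve (2). It is a direct sum of at most $\epsilon^{-\nu/100}$ games with at most four variables each. Its noise is additive and Gaussian, with constant diagonal covariance.*

*(iii) On the game in (ii), admissible hyperparameters that achieve (2) for some $N\le\epsilon^{-9}$ satisfy*
$$
\frac{\alpha^D}{\alpha^G}\ge\epsilon^\nu\,\frac{b^\star}{b},\qquad \alpha^D\le\epsilon^{-\nu}\,\frac\epsilon L\Big(\frac b{b^\star}\Big)^{3/2}.
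$$

Part (iii) shows that the learning rates of Theorem 3.1 are essentially the largest that are safe. Below $b^\star$, they scale as $\alpha^G\propto b^{5/2}$ and $\alpha^D\propto b^{3/2}$.

The following informal calculation explains the exponent. Take $L=\epsilon=1$, and let $s\gg1$ be the largest allowed standard deviation of the mini-batch noise. Adam moves a coordinate with gradient $g$ and noise level $s_0\gg|g|$ at mean speed about $\alpha|g|/s_0$. A noisy generator coordinate $y$ thus descends a unit slope at speed $\alpha^G/s$. A quiet generator coordinate $x$ can move at speed close to $\alpha^G$ under a very small force. If the slope lies along $y+x/s$, a persistent force of order $1/s$ on $x$ can undo all the progress made by $y$.

The discriminator can supply such a force in two ways. It lags behind a moving generator, which gives a force of order $\alpha^Gs/\alpha^D$. It also fluctuates around its best response, which gives a force of order $\sqrt{\alpha^Ds}$. Keeping both forces below $1/s$ requires $\alpha^D\lesssim s^{-3}$ and $\alpha^G\lesssim s^{-5}$. Then $y$ needs about $\Delta s/\alpha^G\gtrsim\Delta s^6$ steps, and $s^6=(b^\star/b)^3$.

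### 3.3 Existence of a critical batch size

Combining the two bounds gives the following theorem, proved in Appendix A.5.

**Theorem 3.3.** *Suppose that $L/\mu\ge\kappa_0$ and that $\epsilon^q\le\delta\le\epsilon^2/(\epsilon+\sigma)$ for a fixed $q>2$.*

*(i) As $\epsilon\to0$, uniformly in $b\ge1$,*
$$
bN(b)=\epsilon^{-4+o(1)}\max\Big\{\Big(\frac{b^\star}b\Big)^2,\ \frac b{b^\star}\Big\}. \tag{3}
$$
*The function $bN(b)$ attains its minimum, and every minimizer equals $\epsilon^{o(1)}b^\star$.*

*(ii) For every $\nu\in(0,1)$ and all small $\epsilon$, there is a game with the following two properties. At $b=1$, every admissible tuning needs at least $\epsilon^{-8+\nu}$ oracle calls to achieve (2). At $b=\lceil b^\star\rceil$, some admissible tuning needs at most $\epsilon^{-4-\nu}$ calls.*

## 4 Conclusion

We determined, up to a factor $\epsilon^{o(1)}$, the worst-case number of steps of TTUR based on Adam at every batch size. The SFO complexity has an interior minimum, as Sato and Iiduka (2023) proposed, and retuning the learning rates does not remove it. The cause is that Adam lets quiet generator coordinates outrun noisy ones, while the discriminator can keep the quiet coordinates moving uphill.

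These are worst-case results for zero-sum games with a strongly concave discriminator. They do not predict the exponent for a particular network. They also do not cover momentum tending to one, a tuned stabilizer, learning rate schedules, or alternating updates.

## A Appendix

Symbols such as $g_n=g(z_n)$, $G_n$, and $u_n$ refer to one coordinate, except inside a norm or an inner product, where they denote vectors. Superscripts $G$ and $D$ select the coordinates of one player.

### A.1 Pathwise estimates for Adam

Put $D_n=r_n+\delta$ and $R_n=|G_n|/D_n$. We have $m_n=\sum_{k\le n}a_{n,k}G_k$ and $r_n^2=\sum_{k\le n}c_{n,k}G_k^2$, with the probability weights
$$
a_{n,k}=\frac{(1-\beta_1)\beta_1^{n-k}}{1-\beta_1^n}\le\beta_1^{n-k},\qquad c_{n,k}=c_n\beta_2^{n-k},\qquad c_n=\frac{1-\beta_2}{1-\beta_2^n}.
$$
Weights with $k\notin[1,n]$ are zero. Since $1/c_n=\sum_{j<n}\beta_2^j$, the sequence $c_n$ is nonincreasing, $nc_n$ is nondecreasing, and
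$$
\max\{1/n,\,1-\beta_2\}\le c_n\le 1/n+1-\beta_2. \tag{4}
$$
The same facts hold for $a_{n,n}$, with $\beta_1$ in place of $\beta_2$.

**Lemma A.1.** *Let $k\le n$, $j=n-k$, and $Y_l=\delta^2+\sum_{i\le l}\beta_2^{l-i}G_i^2$.*

*(i) $D_k\le\sqrt{n/k}\,\beta_2^{-j/2}D_n$.*

*(ii) $a_{n,k}|G_k|/D_n\le\sqrt{1+j}\,\bar\beta^jR_k$. Consequently, $u_n^2\le C\sum_{i<n}\sqrt{1+i}\,\bar\beta^iR_{n-i}^2$ and $|u_n|\le C\sqrt n$.*

*(iii) If $Y_k>0$, then $\sum_{l=k}^nR_l^2\le j+1+c_n^{-1}\big(1+\log^+(Y_n/Y_k)\big)$.*

*Proof.* We have $r_n^2\ge(c_n/c_k)\beta_2^jr_k^2\ge(k/n)\beta_2^jr_k^2$, which gives (i). Part (ii) follows from (i), the bounds $n/k\le1+j$, $\beta_1\le\bar\beta\sqrt{\beta_2}$, and $R_k^2\le1/c_k\le k$, and the Cauchy–Schwarz inequality.

For (iii), note that $D_l^2\ge c_nY_l$ for $l\le n$ and that $G_k^2/Y_k\le1$. For $l>k$, the inequality $Y_l\ge\beta_2Y_{l-1}+G_l^2$ gives
$$
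G_l^2/Y_l\le1-\beta_2Y_{l-1}/Y_l\le1-\beta_2+\beta_2\log(Y_l/Y_{l-1}).
$$
Sum over $l$ and use $1-\beta_2\le c_n$. ∎

### A.2 Proof of Theorem 3.1

Let $\Lambda=\log(1/\delta)$, and replace $f$ by $z\mapsto L\epsilon^{-2}f(\epsilon z/L)$. The smoothness constant and the target accuracy become one. The gap bound becomes $\Delta_1=L\Delta/\epsilon^2$, and $s^2\le C\Delta_1$. The new stabilizer, still denoted by $\delta$, lies in $[e^{-\Lambda},1]$. The noise $\xi_n=G_n-g_n$ satisfies $\mathbb E_n\|\xi_n\|^2\le s^2$, where $\mathbb E_n$ conditions on the samples before step $n$. The learning rates become
$$
\alpha=\tau^3s^{-5}\quad\text{(generator)},\qquad \gamma=\tau^2s^{-3}\quad\text{(discriminator)}.
$$
Let $N$ be the least integer such that $N\ge\tau^{-5}\Delta_1s^6$ and $T$ divides $N+1$. For small $\epsilon$, we have $T\le N\asymp\tau^{-5}\Delta_1s^6$ and $\beta_2\ge\max\{\bar\beta,1-\bar\beta\}$. The constants in this proof do not depend on $c_0$.

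**Step 1: Size of the updates.** By Lemma A.1(ii), $\|g_n\|\le e^{C\Lambda}$ surely for $n\le N$. Hence
$$
\hat\Lambda:=1+\log\Big(1+\delta^{-2}\sum_{n\le N}\|G_n\|^2\Big)
$$
satisfies $\mathbb Ee^{\hat\Lambda}\le e^{C\Lambda}$ and $\mathbb E\hat\Lambda\le C\Lambda$.

Partition $\{1,\dots,N\}$ into blocks $I_j=[n_j,n_{j+1})$, where $n_0=1$ and $n_{j+1}=n_j+\min\{n_j,T\}$. Lemma A.1(ii), (iii), and (4) give
$$
\sum_{k\le n}\big(\|R_k\|^2+\|u_k\|^2\big)\le Cn\hat\Lambda\quad(n\le N),\qquad \sum_{k\in I_j}\|u_k\|^2\le C|I_j|\hat\Lambda. \tag{5}
$$
For the second bound, apply (iii) to the backward shifts of $I_j$, on which $c_n^{-1}\le2|I_j|$.

**Step 2: Alignment with the gradient.** Fix a coordinate and $k\le n$, and let $j=n-k$. Define
$$
\tilde D_{n,k}=\delta+\Big(\sum_{l<k}c_{n,l}G_l^2+\sum_{l=k}^nc_{n,l}(g_k^2+s^2)\Big)^{1/2},
$$
$$
Z=\sum_{l=k}^n(|\xi_l|+s),\qquad \Omega=\sum_{l=k}^n|g_l-g_k|.
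$$
The quantity $\tilde D_{n,k}$ is determined before step $k$ and is at least $\sqrt{c_n}\max\{|g_k|,s\}$. The triangle inequality gives $|D_n-\tilde D_{n,k}|\le\sqrt{c_n}(Z+\Omega)$. We replace $g_n$ by $g_k$ and $D_n$ by $\tilde D_{n,k}$, and apply Young's inequality to the error containing $Z$. This yields
$$
\frac{g_nG_k}{D_n}\ge\frac{g_kG_k}{\tilde D_{n,k}}-\frac{g_k^2Z^2}{8(j+1)^2s^2\tilde D_{n,k}}-\frac{2\Omega|G_k|}{D_n}-2(j+1)^2s\sqrt{c_n}\,\frac{G_k^2}{D_n^2}.
$$
Since $\mathbb E_kZ^2\le4(j+1)^2s^2$, the first two terms on the right together have conditional mean at least $g_k^2/(2\tilde D_{n,k})\ge0$.

Multiply by $a_{n,k}$ and sum over $k$ and $n$. Of the nonnegative terms, keep only those with $k=n$. For the errors, use Lemma A.1(ii) and
$$
\Omega\le j\gamma\sum_{l=k}^{n-1}\|u_l\|,\qquad a_{n,k}\frac{G_k^2}{D_n^2}\le(1+j)\bar\beta^{j/2}R_k^2 .
$$
The last bound follows from Lemma A.1(i) and $\beta_2\ge\bar\beta$. Summation by parts, (4), and (5) give $\sum_{k\le N}\sqrt{c_k}\|R_k\|^2\le C\hat\Lambda N/\sqrt T$. Also $s/\sqrt T\le\gamma$. Hence, for either player $\bullet\in\{G,D\}$ and all $n\le N$,
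$$
\mathbb E\sum_{k\le n}\langle g_k^\bullet,u_k^\bullet\rangle\ge c\,\mathbb EP_n^\bullet-C\Lambda N\gamma, \tag{6}
$$
where $P_n^\bullet$ is the sum of $g_k^2/\tilde D_{k,k}$ over $k\le n$ and over that player's coordinates.

**Step 3: Descent.** Let $\kappa=L/\mu$. By strong concavity, the best response $w^*(\theta)$ is $\kappa$-Lipschitz and $\|w-w^*(\theta)\|\le\kappa\|g^D(z)\|$. Danskin's formula gives $\nabla\Phi(\theta)=\nabla_\theta f(\theta,w^*(\theta))$. Hence $\nabla\Psi$ is $C$-Lipschitz, and
$$
\nabla_w\Psi=g^D,\qquad \|\nabla_\theta\Psi-g^G\|\le2\kappa\|g^D\| .
$$
Since $\Psi\ge0$, it follows that $\|g\|^2\le C\Psi$. Moreover,
$$
\Psi(z_{n+1})\le\Psi(z_n)-\alpha\langle g_n^G,u_n^G\rangle-\gamma\langle g_n^D,u_n^D\rangle+C\alpha\|g_n^D\|\|u_n^G\|+C\gamma^2\|u_n\|^2. \tag{7}
$$

Let $\Gamma_j^\bullet$ be the root mean square of $\|g_n^\bullet\|$ over $I_j$, and put $X^\bullet=N^{-1}\mathbb E\sum_j|I_j|\Gamma_j^\bullet$. The left side of (2) is at most $X^G+X^D$. By (5) and the Cauchy–Schwarz inequality on each block,
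$$
\mathbb E\sum_{n\le N}\|g_n^D\|\|u_n^G\|\le C\,\mathbb E\Big[\hat\Lambda^{1/2}\sum_j|I_j|\Gamma_j^D\Big]\le C\sqrt\Lambda NX^D+1.
$$
For the last inequality, the inner sum is surely at most $e^{C\Lambda}$ and $\mathbb Ee^{\hat\Lambda}\le e^{C\Lambda}$. The event $\hat\Lambda>C'\Lambda$ therefore contributes at most one when $C'$ is large enough.

Summing (7) and using (5) and (6), we get, for all $0\le n\le N$,
$$
\mathbb E\Psi(z_{n+1})+c\alpha\,\mathbb EP_n^G+c\gamma\,\mathbb EP_n^D\le\mathcal B:=C\big(\Delta_1+\Lambda N\gamma^2+\alpha\sqrt\Lambda NX^D\big). \tag{8}
$$
In particular, $\mathbb E\Gamma_j^\bullet\le C\sqrt{\mathcal B}$ for every $j$.

**Step 4: Removing the denominators.** Fix a player and omit the superscript. Let $\Xi_j$ be the root mean square of $\|\xi_n\|$ over $I_j$, so that $\mathbb E\Xi_j\le s$. For $n\in I_j$, (4) gives $c_{n,k}\le2e^{-(n-k)/T}/|I_j|$. Hence, in every coordinate,
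$$
\tilde D_{n,n}\le H_j:=2s+C\sum_{i\le j}\sqrt{|I_i|/|I_j|}\;e^{-(n_j-n_i)/(2T)}(\Gamma_i+\Xi_i).
$$
Exchanging the order of summation gives
$$
\sum_j|I_j|H_j\le2sN+C\sum_i\sqrt{T|I_i|}\,(\Gamma_i+\Xi_i).
$$
The blocks shorter than $T$ have total weight $\sum\sqrt{T|I_i|}\le CT$. Thus $\mathbb E\sum_j|I_j|H_j\le C(NX+Ns+T\sqrt{\mathcal B})$. Since $P_N\ge\sum_j|I_j|\Gamma_j^2/H_j$, the Cauchy–Schwarz inequality yields
$$
X^2\le C\,\frac{\mathbb EP_N}N\Big(X+s+\frac TN\sqrt{\mathcal B}\Big). \tag{9}
$$

**Step 5: Conclusion.** Let $\eta=s\mathcal B/(\alpha N)$, which is finite. Then $\mathcal B\asymp\eta\Delta_1\tau^{-2}$, and so $(T/N)\sqrt{\mathcal B}\le Cs^2\sqrt{\eta/\Delta_1}\le Cs\sqrt\eta$. By (8), $\mathbb EP_N^G/N\le C\eta/s$ and $\mathbb EP_N^D/N\le C\tau\eta/s^3$. Solving (9) gives
$$
X^G\le C(\eta+\sqrt\eta),\qquad X^D\le C\sqrt\tau\,(1+\eta)/s .
$$
The definition of $\mathcal B$ and the identity $\Lambda\tau=c_0$ now give
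$$
\eta\le C\big(\tau^2+\Lambda\tau+\sqrt\Lambda\,sX^D\big)\le C\sqrt{c_0}\,(1+\eta).
$$
For small enough $c_0$, it follows that $\eta\le C\sqrt{c_0}$ and $X^G+X^D\le1$. ∎

### A.3 Linear response of Adam to a weak gradient

From now on, let
$$
K=\epsilon^{-\nu/400},\qquad M=\lceil\epsilon^{-9}\rceil .
$$
We write $X=\tilde O(Y)$ if, with probability $1-o(1)$, the bound $|X|\le\epsilon^{-o(1)}Y$ holds simultaneously for all the time indices up to $M$ under consideration. Both $o(1)$ terms are deterministic and uniform in $b$, $\delta$, and the hyperparameters. In particular, $\tilde O(1)$ is eventually smaller than any fixed positive power of $K$.

Suppose that, for each fixed $p$, we have $\|X\|_{L^p}\le C_pY$ for small $\epsilon$. Markov's inequality and a union bound over polynomially many indices then give $X=\tilde O(Y)$. We use two standard inequalities, valid for $p\ge2$.

- (M1) Martingale differences $X_k$ satisfy $\|\sum_kX_k\|_{L^p}\le C_p(\sum_k\|X_k\|_{L^p}^2)^{1/2}$ (Burkholder, 1973).
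- (M2) A Sobolev function $X$ of independent standard Gaussian variables satisfies $\|X-\mathbb EX\|_{L^p}\le C_p(\sum_k\|\partial_kX\|_{L^p}^2)^{1/2}$ (Pisier, 1986).

A coordinate has *noise level* $s_0>0$ if $G_n=g_n+s_0\xi_n$, where the $\xi_n$ are now independent standard Gaussian variables.

**Lemma A.2.** *Consider a coordinate $z$ with admissible hyperparameters $(\alpha,\beta_1,\beta_2)$ and noise level $s_0\ge\delta$. There are numbers $J,V\asymp1$ and random variables $\zeta_k$ with the following properties.*

*(i) $J$ and $V$ depend only on $\beta_1$, $\beta_2$, $M$, and $\delta/s_0$. They are $C$-Lipschitz in $\delta/s_0$.*

*(ii) Each $\zeta_k$ is $\operatorname{sign}(\xi_k)$ times a function of $(|\xi_l|)_{l\ge1}$. For each $p$ and small $\epsilon$, $\|\zeta_k\|_{L^p}\le C_p$. For intervals $I\subset[1,M]$,*
$$
\sum_{k\in I}\zeta_k^2=|I|V+\tilde O(\sqrt{|I|}).
$$

*(iii) Define the mobility $\chi=\alpha J/s_0$. Let $n\le n'\le M$, and let $B\ge\max\{1,n'-n\}$ be an integer. Suppose that $|g_k|\le\Gamma\le Cs_0/K$ and $|g_k-g_l|\le\omega$ for all $k,l<n'$ with $|k-l|\le B$. Then*
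$$
z_{n'}-z_n=-\alpha\sum_{k=n}^{n'-1}\zeta_k-(n'-n)\chi g_n+\tilde O\big(\alpha+B\chi(\Gamma^2/s_0+\omega)\big). \tag{10}
$$
*In particular, taking $\omega=2\Gamma$,*
$$
z_{n'}-z_n=\tilde O(\alpha\sqrt B+B\chi\Gamma). \tag{11}
$$
*These bounds hold on an event that depends only on the noise, simultaneously for all such sequences $(g_k)$.*

*Proof.* By scaling, assume that $s_0=\alpha=1$ and $\delta\le1$. Write $U_n(G)$ for $u_n$ as a function of the input sequence. In this proof, $m_n$, $r_n$, and $D_n$ are evaluated at the pure noise input $\xi$. Set $\zeta_k=0$ for $k<\log M$. By Lemma A.1(ii), these early indices contribute $\tilde O(1)$ to all the sums below. We therefore consider only indices that are at least $\log M$.

*Moments.* Fix an integer $p$ with $p+1\le\log M$. Split the indices $n,n-1,\dots,1$ into consecutive groups of size $p+1$. The complete groups carry at least half of the weights $c_{n,k}$. Within a group, the weights are comparable because $\beta_2\ge1-\bar\beta$. Thus $r_n^2$ is at least $1/C_p$ times a convex combination of chi-squared variables with $p+1$ degrees of freedom. Jensen's inequality gives $\mathbb Er_n^{-p}\le C_p$.

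Let $\tilde m_n=\sum_kc_{n,k}\xi_k$, and define
$$
J_n=\sum_k\partial_kU_n(\xi)=\frac1{D_n}-\frac{m_n\tilde m_n}{D_n^2r_n},\qquad \zeta_k=\xi_k\sum_{n\ge k}\frac{a_{n,k}}{D_n},
$$
$$
J=\mathbb EJ_M,\qquad V=\mathbb E\zeta_M^2 .
$$
By Hölder's inequality, $J_n$, $\zeta_k$, and their derivatives in $\delta$ have bounded moments of each fixed order. This proves (i) and shows that $J,V\le C$. Gaussian integration by parts and sign symmetry give $J=\sum_ka_{M,k}\mathbb E[\xi_k^2/D_M]$. We also have $V\ge(1-\bar\beta)^2\mathbb E[\xi_M^2/D_M^2]$. Since $\mathbb ED_M^2\le4$, the Cauchy–Schwarz inequality gives $J,V\ge c$.

*Time averages.* We claim that
$$
\sum_{n\in I}(J_n-J)=\tilde O(\sqrt{|I|}),\qquad \sum_{k\in I}(\zeta_k^2-V)=\tilde O(\sqrt{|I|}). \tag{12}
$$
From $\partial_lr_n=c_{n,l}\xi_l/r_n$, we obtain
$$
\|\partial_lJ_n\|_{L^p}\le C_p(a_{n,l}+c_{n,l}),\qquad \|\partial_l\zeta_k^2\|_{L^p}\le C_p\Big(1_{l=k}+\sum_na_{n,k}c_{n,l}\Big).
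$$
Each right side sums to at most $C_p$ over $l$. By (4), it sums to at most $C_p\log M$ over the time index in $[1,M]$. Therefore (M2) bounds the $L^p$ norms of the two centered sums by $C_p\sqrt{|I|\log M}$.

It remains to compare the means. Let $n\le n'$. By (4), the probability vectors $(c_{n,n-j})_{j\ge0}$ and $(c_{n',n'-j})_{j\ge0}$ differ by at most $1/n$ in each entry. They thus differ by at most $\sqrt{2/n}$ in $\ell^2$. The same holds for the weights $a$. Couple two noise sequences by the shift that aligns time $n$ with time $n'$. Then $m$, $\tilde m$, and $r^2$ at the two times differ by at most $C_pn^{-1/2}$ in $L^p$. Together with the moment bounds and $|a_{k+j,k}-a_{M+j,M}|\le\bar\beta^j/k$, this gives
$$
|\mathbb EJ_n-J|\le Cn^{-1/2},\qquad |\mathbb E\zeta_k^2-V|\le Ck^{-1/2}.
$$
Since $\sum_{n\in I}n^{-1/2}\le2\sqrt{|I|}$, both (12) and (ii) follow.

*Expansion.* We have $1/r_n=\tilde O(1)$ and $\Gamma\le C/K$. Along the segment from $\xi$ to $\xi+g$, the root mean square in the denominator of $U_n$ therefore stays above $r_n/2$. Taylor's formula gives
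$$
U_n(\xi+g)=U_n(\xi)+\frac{\sum_ka_{n,k}g_k}{D_n}-\frac{m_n}{D_n^2r_n}\sum_kc_{n,k}\xi_kg_k+\tilde O(\Gamma^2).
$$
We replace each $g_k$ by $g_n$. In the first sum, this costs $O(\omega)$.

For the second sum, split $[1,n]$ into intervals $I_0,I_1,\dots$ of length $B$, going backward from $n$. The last interval may be shorter. Freezing $g_k$ at the right endpoint of each interval costs $\tilde O(\omega)$ in total. For $i\ge1$, the Gaussian sum $\sum_{k\in I_i}c_{n,k}\xi_k$ is $\tilde O(\sqrt B\max_{I_i}c_{n,k})$, and $\max_{I_i}c_{n,k}\le B^{-1}\sum_{k\in I_{i-1}}c_{n,k}$. Replacing the frozen values by $g_n$ thus costs $\tilde O(\Gamma/\sqrt B)$. Hence
$$
u_n=U_n(\xi)+J_ng_n+\tilde O(\Gamma^2+\omega+\Gamma/\sqrt B).
$$
Sum this over an interval $I$ of length at most $B$. The geometric decay of $a_{n,k}$ gives $\sum_{n\in I}U_n(\xi)=\sum_{k\in I}\zeta_k+\tilde O(1)$. Now freeze $g_n$ at the start of $I$, and use (12) and $\Gamma\sqrt B\le1+B\Gamma^2$. This proves (10). Finally, (M1) gives $\sum_{k\in I}\zeta_k=\tilde O(\sqrt B)$, which proves (11). ∎

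Whenever we apply (M1) to the $\zeta_k$, the filtration at time $n$ contains the magnitudes of all the noise variables, in all coordinates, and their signs before time $n$. The iterates are adapted to this filtration. The signs at time $n$ and later are independent and uniform given it.

### A.4 Proof of Theorem 3.2

**Normalization.** Put
$$
s=\frac{\sigma}{K^2\epsilon\sqrt b},\qquad \Delta_0=\frac{L\Delta}{K^4\epsilon^2}.
$$
Then
$$
s^2\le C\Delta_0,\qquad \Delta_0\ge K^{700},\qquad N_\star(b)\le8K^{16}\Delta_0\max\{1,s\}^6. \tag{13}
$$
We construct *normalized games*. They are $L_0$-smooth for an absolute constant $L_0$ and $1/20$-strongly concave in $w$. They have at most four variables, initial gap at most $C\Delta_0$, and independent coordinate noises of level at most $s$.

Given a normalized loss $\tilde f$, set
$$
f(z)=\frac{\epsilon^2L_0}L\,\tilde f\Big(\frac{Lz}{L_0\epsilon}\Big).
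$$
To realize noise level $s_0$, add Gaussian noise of standard deviation $\epsilon\sqrt b\,s_0\le\sigma/K^2$ to that coordinate in each oracle call. With $\kappa_0=20L_0$, the resulting game satisfies (S1). Its gap is at most $C\Delta/K^4$, and its variance is at most $4\sigma^2/K^4$. Hence any direct sum of at most $K^3$ such games satisfies Assumption 2.1.

In normalized units, the target accuracy is one and $\delta\le\min\{1,1/s\}$. The learning rates are $\alpha=L\alpha^G/(L_0\epsilon)$ and $\gamma=L\alpha^D/(L_0\epsilon)$. We say that a game *defeats* the hyperparameters if (2) fails for every $N\le M$. Until the last paragraph of this subsection, assume that $s\ge K^{60}$.

**Lemma A.3 (Extreme learning rates).** *Let $f=(x^2-w^2)/2$, with initial point $(3,3)$ and noise level $s$ in both coordinates. This game defeats the hyperparameters if $\gamma<M^{-2}$ or $\max\{\alpha,\gamma\}>K$.*

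*Proof.* If $\gamma<M^{-2}$, Lemma A.1(ii) gives $|w_n-3|\le C\gamma M^{3/2}<1$ for $n\le M$.

The two coordinates follow recursions of the same form, so we may now assume that $\gamma>K$. The case $N=1$ is immediate, so let $2\le N\le M$. With probability $1-o(1)$, we have $|G_1|\ge1$ and hence $|u_1|\ge1/2$. If $\gamma>20M$, then $|w_2|\ge7M$ on this event, which suffices.

Otherwise, $|w_n|\le CM^3$ for $n\le M$, and Lemma A.1 gives $\sum_{k\le n}u_k^2=\tilde O(n)$. Summing the identity $w_{k+1}^2=w_k^2-2\gamma w_ku_k+\gamma^2u_k^2$ gives $\sum_{k\le n}w_ku_k\le\tilde O(n\gamma)$. Since $G_k=w_k+s\xi_k$,
$$
|w_k-m_k|\le\tilde O(s)+C\gamma\sum_{1\le j<k}\bar\beta^j|u_{k-j}| .
$$
It follows that $\sum_{k\le n}m_k^2/D_k=\tilde O(n(\gamma+s))$. We also have $|G_k|\le C(|m_k|+|m_{k-1}|)$, with $m_0=0$, and $D_{k-1}\le CD_k$. Therefore $\sum_{k\le n}G_k^2/D_k=\tilde O(n(\gamma+s))$ for all $n\le M$.

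Next, $D_n-2\delta\le r_n^2/D_n$, and (4) gives $\sum_{n=k}^Nc_n\beta_2^{(n-k)/2}\le C\log M$. Lemma A.1(i) and summation by parts then give
$$
\sum_{n\le N}D_n\le2N\delta+C\log M\sum_{k\le N}\sqrt{\frac Nk}\,\frac{G_k^2}{D_k}=\tilde O(N(\gamma+s)).
$$

Given the samples before step $n$, the variable $m_n$ is Gaussian with standard deviation at least $(1-\bar\beta)s$. Choose $c$ so that $\mathbb P(|m_n|<cs)\le1/10$. By Markov's inequality, with probability at least $4/5$, at least half of the indices $n<N$ satisfy $|m_n|\ge cs$. On that event,
$$
sN^2\le C\Big(\sum_{n<N}\sqrt{|m_n|}\Big)^2\le C\sum_{n<N}|u_n|\sum_{n<N}D_n\le\frac{C}\gamma\sum_{n\le N}|w_n|\sum_{n\le N}D_n .
$$
Thus $N^{-1}\sum_{n\le N}|w_n|\ge\epsilon^{o(1)}\min\{\gamma,s\}\ge2$ with probability at least $3/4$, and (2) fails. ∎

We may now assume that $\alpha\le K$ and $M^{-2}\le\gamma\le K$. Define the two force scales
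$$
\ell_1=\frac{\alpha s}\gamma,\qquad \ell_2=\sqrt{\gamma s}\le K^{-29}s .
$$
Let $\mathcal G$ be the set of integer powers of $1+1/K$ in $[M^{-2},M]$. It has $O(K\log M)$ elements.

**The ramp.** Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{2,\,t+\Delta_0+2\}$. The remaining games have generator $(x,y)$ and loss
$$
f(x,y,w)=\psi(y+\rho x)+h(x,w),\qquad \rho\in\{0,\ K^{22}/s\}.
$$
They start at $x_1=y_1=0$, and $y$ has noise level $s$. An iterate is *on the ramp* if $y+\rho x\ge-\Delta_0$. There, $\partial_yf=2$ and $\partial_xf=\partial_xh+2\rho$. A game thus defeats the hyperparameters if, with probability $1-o(1)$, its first $M$ iterates are on the ramp.

Up to and including the first iterate off the ramp, (11) with $B=n$ gives $y_n=\tilde O(\alpha\sqrt n+\alpha n/s)$. Since $\sqrt n\le s+n/s$ and $\alpha s\le CK\sqrt{\Delta_0}$, we obtain
$$
|y_n|\le\Delta_0/4+\sqrt K\,\alpha n/s . \tag{14}
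$$
To show that the iterates stay on the ramp, it is therefore enough to prove, up to the same time, that
$$
\rho x_n\ge cK\alpha n/s-CK^{22}. \tag{15}
$$

**Lemma A.4 (Lag of the discriminator).** *If $\ell_1\ge\max\{K^3\ell_2,\,K^{30}/s\}$, the hyperparameters are defeated by a normalized game from a fixed family of at most $2|\mathcal G|^2$ games.*

*Proof.* Let $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Fix a bounded smooth function $\varphi$ with $\varphi(t)=t$ on $[-2,2]$, $|\varphi'|\le1$, and $|\varphi''|\le1/2$, and apply it coordinatewise. For $w\in\mathbb R^2$, define
$$
h(x,w)=\ell^2\Big(\langle\varphi(q),e(\vartheta)\rangle-\tfrac12\|q\|^2\Big),\qquad q=\frac w\ell,\qquad \vartheta=\frac{\lambda x}\ell .
$$
Start at $q=(1/2,-1/2)$. Both coordinates of $w$ have noise level $s$ and mobility $\chi\asymp\gamma/s$. The coordinate $x$ has noise level $K\ell$ and mobility $\chi_x\asymp\alpha/(K\ell)$.

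Choose $\ell\in\mathcal G$ within a factor two of $c_1\min\{s,\ell_1\}/K$, where $c_1$ is a small constant. Then $\delta\le K\ell\le s$. Choose $\lambda\in\mathcal G$ with $\lambda^2\chi_x=2\chi(1+O(1/K))$. We have $\lambda^2\asymp c_1\min\{1,\gamma/\alpha\}$, so we can fix $c_1$ small enough that $\lambda\le1$. Take $\rho=K^{22}/s$ if $\alpha\le\gamma$, and $\rho=0$ otherwise.

The Hessian of $h$ is bounded by an absolute constant, $h$ is $1/2$-strongly concave in $w$, and $|\max_wh|\le C\ell^2\le C\Delta_0$. The game is therefore normalized. Our choices also give
$$
\max\{\alpha,\gamma\}\,s\le C\ell^2/K^4,\qquad \rho/(\lambda\ell)\le CK^{-7}. \tag{16}
$$
Indeed, $\ell\ge cK^2\ell_2$ always holds. If $\alpha>\gamma$, then $\ell\asymp s/K$ and $\alpha\le K$. If $\alpha\le\gamma$, then $\lambda\asymp1$ and $\ell\asymp\ell_1/K\ge K^{29}/s$.

Divide time into blocks of length $B=\lceil1/(K\chi)\rceil$, and put $t=B\chi\asymp1/K$. Stop at the first iterate that is off the ramp or has $\|q\|>2$. Before that time, the gradients in $w$ and $x$ are bounded by $3\ell$ and $3\lambda\ell$, respectively. By (16), both $\gamma\sqrt B/\ell$ and $\lambda\alpha\sqrt B/\ell$ are $O(K^{-5/2})$. Thus (11) shows that $(q,\vartheta)$ moves by $\tilde O(1/K)$ over any $B$ steps.

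We may therefore apply (10) with $\omega=\tilde O(\ell/K)$ for $w$ and $\omega=\tilde O(\lambda\ell/K)$ for $x$. A superscript $+$ denotes the value after one block. We get
$$
q^+=q+t(e-q)+\tilde O(t/K),\qquad \vartheta^+=\vartheta-2t\langle q,e'\rangle+\tilde O(t/K).
$$
In the rotating coordinates $p=(\langle q,e\rangle,-\langle q,e'\rangle)$, this becomes
$$
p^+=p+tF(p)+\tilde O(t/K),\qquad F(p)=\big(1-p_1-2p_2^2,\ \ 2p_1p_2-p_2\big).
$$
The initial point $p^\circ=(1/2,1/2)$ is a zero of $F$. The Jacobian of $F$ there has trace $-1$ and determinant $2$, so its eigenvalues have negative real parts. In a suitable norm, the map $p\mapsto p+tF(p)$ therefore contracts a neighborhood of $p^\circ$ toward $p^\circ$ by the factor $1-ct$. By induction, $p=p^\circ+\tilde O(1/K)$ up to and including the stopping time. Consequently,
$$
\|q_n\|<1,\qquad \|\nabla_wf(z_n)\|\ge\ell/2,\qquad \vartheta_n\ge\chi n/2-1 .
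$$

If $\alpha>\gamma$, then $\rho=0$, so the ramp does not affect $(x,w)$ and can be omitted from the stopping rule. The bound $\|\nabla_wf(z_n)\|\ge\ell/2\ge2$ then holds for all $n\le M$.

If $\alpha\le\gamma$, then $\ell\chi\asymp\alpha/K$ and $\rho\ell\le K^{22}$. Thus $\rho x_n\ge cK^{21}\alpha n/s-CK^{22}$, which implies (15). ∎

**Lemma A.5 (Fluctuations of the discriminator).** *If $\ell_1<K^3\ell_2$ and $\ell_2\ge K^{27}/s$, the hyperparameters are defeated by a normalized game from a fixed family of at most $|\mathcal G|$ games.*

*Proof.* **Step 1: The game.** Let $a(\vartheta)=\sqrt{3-2\cos\vartheta}$ and $Q=\operatorname{diag}(1,1/4)$, and define
$$
A(\vartheta)=\begin{pmatrix}a+\sin\vartheta&1-\cos\vartheta\\1-\cos\vartheta&a-\sin\vartheta\end{pmatrix},\qquad S(\vartheta)=\frac1{2a}\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.
$$
The eigenvalues of $A$ are $a\pm\sqrt{a^2-1}\ge\sqrt5-2>1/5$. Direct multiplication gives
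$$
AS+SA=A',\qquad \phi(\vartheta):=\operatorname{tr}(SQ)=\frac{3\cos\vartheta}{8\sqrt{3-2\cos\vartheta}}. \tag{17}
$$
Since $\phi(\vartheta)+\phi(\vartheta+\pi)>0$ whenever $\cos\vartheta\ne0$, the mean $\bar\phi$ of $\phi$ over a period is a positive absolute constant.

Take a smooth function $\varpi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero for large arguments. Put
$$
H(\vartheta,v)=\tfrac12\|v\|^2+\tfrac12\varpi(\log\|v\|)\,v^\top(A(\vartheta)-I)v .
$$
The Hessian of $H$ in $v$ is $(1-\varpi)I+\varpi A+O(|\varpi'|+|\varpi''|)$. Fix $\varpi$ varying slowly enough that this Hessian is at least $I/5$. All second derivatives of $H$ are bounded, and $H=v^\top Av/2$ for $\|v\|\le1$. For $w=(w^{(1)},w^{(2)})$, define
$$
h(x,w)=-K^2\ell^2H\Big(\vartheta,\frac qK\Big)+\frac{\ell^2}2\int_0^\vartheta(\phi-\bar\phi),\qquad q=\Big(\frac{w^{(1)}}\ell,\frac{w^{(2)}}{2\ell}\Big),\qquad \vartheta=\frac x{K\ell}.
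$$
Start at $w=0$, and take $\rho=K^{22}/s$. The noise levels of $w^{(1)}$, $w^{(2)}$, and $x$ are $s$, $s/4$, and $K^{20}\ell$.

Let $\chi$ and $V$ be the quantities of Lemma A.2 for $w^{(1)}$. By Lemma A.2(i), those for $w^{(2)}$ are $4\chi$ and $V$, up to factors $1+O(s^{-2})$. Choose $\ell\in\mathcal G$ with
$$
\ell^2=(1+O(1/K))\,\gamma^2V/\chi .
$$
Then $\ell\asymp\ell_2$ and $\delta\le K^{20}\ell\le s$. The Hessian of $h$ is bounded by an absolute constant, $h$ is $1/20$-strongly concave in $w$, and $|\max_wh|\le C\ell^2$. The game is therefore normalized. For $\|q\|\le K$,
$$
-\partial_xh=\frac\ell{2K}\big(q^\top A'q-\phi+\bar\phi\big). \tag{18}
$$

**Step 2: Block dynamics.** Let $B=\lceil K^{-10}/\chi\rceil$ and $t=B\chi\asymp K^{-10}$, and let $\chi_x$ be the mobility of $x$. The hypotheses give
$$
B\ge cK^{48},\qquad \frac\gamma\ell\le CK^{-29},\qquad \frac\alpha\gamma\le K^{-26},\qquad \frac{\chi_x}\chi\le CK^{-17},\qquad \frac{\rho K}\ell\le CK^{-4}.
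$$
Stop at the first iterate that is off the ramp or has $\|q\|>K$. Before that time, the gradients in $x$ and $w$ are at most $CK\ell$. By (11), over any $B$ steps, $q$ moves by $\tilde O(\sqrt t+tK)=\tilde O(K^{-5})$, and $\vartheta$ moves by $\tilde O(tK^{-17})$. Thus (10) applies to $x$ and $w$ with $\omega=\tilde O(\ell K^{-5})$. For $w$, it gives
$$
q^+=q-tA(\vartheta)q+\sqrt t\,Z+\tilde O(tK^{-5}), \tag{19}
$$
where, with both sums taken over the block,
$$
Z=-\frac\gamma{\ell\sqrt t}\Big(\sum_k\zeta_k^{(1)},\ \frac12\sum_k\zeta_k^{(2)}\Big).
$$
By Lemma A.2(ii) and (M1), $Z$ has bounded moments of each order. Given the filtration at the start of the block, it has mean zero. With probability $1-o(1)$, its conditional covariance is $Q+O(1/K)$ in every block.

**Step 3: The variable $q$ stays bounded.** By (19),
$$
\|q^+\|^2\le(1-t/5)\|q\|^2+2\sqrt t\,\langle q,Z\rangle+\tilde O(t).
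$$
Iterate this inequality. Here and in Step 4, set the martingale terms to zero for blocks that start at or after the stopping time. Their geometrically weighted sum is $\tilde O(K)$ by (M1). Hence $\|q_n\|^2=\tilde O(K)$ up to and including the stopping time. The process therefore cannot stop because $\|q\|>K$.

**Step 4: The mean force on $x$ is positive.** By (17) and (19), the change of $q^\top S(\vartheta)q$ over one block is
$$
-t\big(q^\top A'q-\phi\big)+\Big[2\sqrt t\,q^\top SZ+t\big(Z^\top SZ-\mathbb E_{\rm block}Z^\top SZ\big)\Big]+O(t/K),
$$
where $\mathbb E_{\rm block}$ conditions on the filtration at the start of the block. The bracket is a martingale difference with $L^p$ norm at most $C_pK\sqrt t$. Sum over the first $j$ blocks. Using $|q^\top Sq|\le CK^2$ and (M1), we get
$$
\Big|\,t\sum\big(q^\top A'q-\phi\big)\Big|\le CK^2+\tilde O(K\sqrt{tj})+\frac{Ctj}K\le K^4+\frac{Ctj}K. \tag{20}
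$$

By (10) and (18), the change of $x$ over one block is
$$
x^+-x=-\alpha\sum_k\zeta_k^{(x)}+\frac{t\chi_x\ell}{2K\chi}\big(q^\top A'q-\phi+\bar\phi+O(1/K)\big).
$$
Sum this over the blocks and use (20), $\bar\phi>0$, and $\chi_x\ell/K\asymp\alpha K^{-21}$. The term $K^4$ in (20) and a final incomplete block contribute at most $C\ell$. Hence
$$
x_n\ge c\alpha K^{-21}n-\tilde O(\alpha\sqrt n)-C\ell\ge\tfrac c2\alpha K^{-21}n-K^{23}-C\ell .
$$
Multiplying by $\rho=K^{22}/s$ gives (15). ∎

*Proof of Theorem 3.2.* Suppose first that $s\ge K^{60}$. Consider the games of Lemmas A.3–A.5, together with the plain ramp $\psi(y)-w^2/2$, started at the origin with noise level $s$ in $y$. This family has at most $K^3$ members and does not depend on the hyperparameters.

If none of the three lemmas applies, then $\alpha\le K$ and $\ell_1,\ell_2\le K^{30}/s$. Hence
$$
\frac\gamma\alpha=\frac s{\ell_1}\ge\frac{s^2}{K^{30}},\qquad \gamma=\frac{\ell_2^2}s\le\frac{K^{60}}{s^3},\qquad \alpha\le\frac{K^{90}}{s^5}. \tag{21}
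$$
By (14), with probability $1-o(1)$, the iterates of the plain ramp then have gradient norm at least two for all $n\le K^{-91}\Delta_0s^6$. By (13) and $\epsilon^\nu=K^{-400}$, this number exceeds $\epsilon^\nu N_\star(b)$, and so does $M$. Every admissible choice of hyperparameters therefore fails (2) on some member of the family for all $N\le\epsilon^\nu N_\star(b)$. This proves (i) when $s\ge K^{60}$.

If $b\le\epsilon^\nu b^\star$, then $s\ge K^{198}$. Take the direct sum of the family, and note that $K^3\le\epsilon^{-\nu/100}$. Algorithm 1 runs separately on each summand, and the gradient norm of the sum is at least that of each summand. This proves (ii). Hyperparameters that succeed on the sum within $M$ steps satisfy (21). Since $s^2=K^{-4}b^\star/b$, this proves (iii).

It remains to prove (i) when $s<K^{60}$. Use exact gradients and the initial point $(y,w)=(0,0)$. As long as $\partial_yf=2$, the coordinate $y$ decreases by exactly $\alpha'=2\alpha/(2+\delta)$ in each step. If $\alpha'\le1$, the plain ramp keeps $\partial_yf=2$ for all $n\le\Delta_0$. If $\alpha'>1$, let $P=\alpha'/\lfloor\alpha'\rfloor\in[1,2]$ and take
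$$
f(y,w)=\frac P\pi\sin\frac{2\pi y}P-\frac{w^2}2 .
$$
Every $y_n$ is then a multiple of $P$, so $\partial_yf=2$ at all iterates. Thus $N(b)\ge\Delta_0$, and $\Delta_0\ge\epsilon^\nu N_\star(b)$ by (13). ∎

### A.5 Proof of Theorem 3.3

(i) The stabilizer satisfies the hypotheses of Theorems 3.1 and 3.2 for every $b$, and $\log(1/\delta)\le q\log(1/\epsilon)$. Since $\nu$ in Theorem 3.2 is arbitrary, $N(b)=\epsilon^{o(1)}N_\star(b)$ uniformly in $b$. By (1),
$$
bN_\star(b)\asymp\epsilon^{-4}\max\{(b^\star/b)^2,\ b/b^\star\},
$$
which gives (3). A minimizer exists because $b\le bN(b)<\infty$. Comparing it with $b=\lceil b^\star\rceil$ in (3) shows that it equals $\epsilon^{o(1)}b^\star$.

(ii) Take the game of Theorem 3.2(ii) with $b=1$ and exponent $\nu/2$. At batch size one, every admissible tuning needs at least $c\epsilon^{-8+\nu/2}\ge\epsilon^{-8+\nu}$ oracle calls.

The game has $k\le\epsilon^{-\nu/200}$ summands, each satisfying Assumption 2.1 in at most four variables. Apply Theorem 3.1 with $d=4$, $b=\lceil b^\star\rceil$, and accuracy $\epsilon/k$. The resulting hyperparameters and number of steps are the same for all the summands. By the triangle inequality, they achieve (2) on the direct sum, using
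$$
bN\le C\epsilon^{-4}k^8\log^5(1/\delta)\le\epsilon^{-4-\nu}
$$
oracle calls. ∎
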